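# Score-Based Learning Can Lock into a Dominated Strategy in Zero-Sum Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rest points of imperfect-information exponential-decay score-based learning (IESL) are approximate Nash equilibria, with an error proportional to the temperature. At low temperatures IESL may oscillate, and we ask whether the same bound then holds on average. It does in normal-form games. With imperfect information it can fail by almost the whole payoff range. We give a two-player zero-sum game with three binary information sets whose unique rest point is always stable. Yet from almost every initial score, at all sufficiently low temperatures, a player who can guarantee 0.98 learns a strictly dominated strategy worth about 0.01. We then determine how to repair the dynamic without moving its rest points. Let each information set update at a speed $f(p)$, where $p$ is its counterfactual reach probability. The rest-point bound extends to time averages in all games if and only if $f$ is proportional to $p$. Every other positive continuous $f$ learns a strictly dominated strategy in some zero-sum game, and this persists under payoff perturbation, annealing and discretization.

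## 1 Introduction

### 1.1 Background

In score-based learning, each player keeps a running score for every action and favors actions with high scores. With exponential decay of the scores and softmax choice, the method is well understood in normal-form games. In particular, it converges in two-player zero-sum games at every temperature (see [10][2][3]).

Lu, Zhu and Zhao [12] extended the method to imperfect information. Their dynamic, IESL, scores an action by its advantage conditional on reaching the information set. Under a concavity assumption, they bound the gain from deviating at a rest point by
$$\epsilon'=\epsilon\log|A|\sum_{k=0}^{T-1}\gamma^k. \tag{1}$$
Here $\epsilon$ is the temperature, $|A|$ the number of actions, $T$ the horizon and $\gamma$ the discount factor. They also identify a trade-off: lowering $\epsilon$ improves the rest point but can make the dynamic oscillate, as it does in their Leduc poker experiment.

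### 1.2 Recent Works

Counterfactual regret minimization (CFR) [17] weights each advantage by the probability that chance and the opponents reach the information set. This weight gives the no-regret guarantees of CFR and of the counterfactual form of replicator dynamics [7]. Under further conditions it also eliminates dominated strategies [6].

Reinforcement learning methods usually omit the weight. Srinivasan et al. [16] made this difference explicit, and the corrected regret bounds in their paper contain a term linear in time. Sokota et al. [15] report good empirical convergence with unweighted action values. Liu et al. [11] prove best-iterate convergence with such values, using a new regularizer and depth-dependent learning rates. These works do not show what omitting the weight can cost in self-play, or whether another weight would serve.

Dominated strategies are known to survive under some evolutionary dynamics [8][14]. There the cause is a revision rule that favors rare or frequent strategies, and the effect already occurs in normal form. IESL has no such defect in normal form, where an action dominated with margin $\Gamma$ has limiting probability at most $e^{-\Gamma/\epsilon}$.

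### 1.3 Motivations & Contributions

The trade-off in [12] leaves a question open: **how much does IESL lose when it oscillates?** If (1) bounded the average regret of every trajectory, one could choose a very small temperature in a zero-sum game and average the policies. Our results are as follows.

- In an explicit game with three binary information sets, IESL plays a strictly dominated strategy for all but an $O(\epsilon)$ fraction of the time. This happens from almost every initial score once $\epsilon$ is small (**Theorem 2**).
- With one more decision, the instantaneous policy settles on a strictly dominated action, up to exponentially small error (**Corollary 1**).
- Among all update speeds that depend continuously on the counterfactual reach probability, exactly the proportional ones extend (1) to time averages (**Theorems 1, 3 and 4**).
- Almost the whole payoff range can also be lost from zero initial scores, with or without decay (**Corollary 2**).

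**Theorem 1** adapts standard arguments. To our knowledge, the negative results and the characterization are new.

## 2 Preliminaries

### 2.1 Game Description & Notation

We use the finite games of [12], with steps $k=0,\dots,T-1$ and expected discounted payoffs $u^i$. An information set $x$ records a player's own observations and actions, so recall is perfect. We let the action set depend on $x$, with size at most $|A|$. This includes turn-based games. Information sets with one action are not counted, and histories that chance never permits are discarded.

For a fully mixed joint policy $\pi$ and an information set $x$ of player $i$, write
$$\Pr(x\mid\pi)=q_{\pi^i}(x)\,p_\pi(x).$$
The factor $q_{\pi^i}(x)$ is the product of the probabilities of $i$'s own actions recorded in $x$. The **counterfactual reach probability** $p_\pi(x)\in(0,1]$ depends only on chance and the other players.

Let $A^i_\pi(h,a)=Q^i_\pi(h,a)-V^i_\pi(h)$ be the advantage at history $h$. The local advantage is
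$$w(\pi)(x,a)=\sum_{h\in x}\Pr(h\mid x,\pi)\,A^i_\pi(h,a).$$
It satisfies $\sum_a\pi(x,a)w(\pi)(x,a)=0$. The belief $\Pr(h\mid x,\pi)$ does not depend on $\pi^i$. The policy difference lemma [12, Lemma 1] therefore reads, for any policy $\pi^i_\dagger$,
$$u^i(\pi^i_\dagger,\pi^{-i})-u^i(\pi)=\sum_x\gamma^{k(x)}q_{\pi^i_\dagger}(x)\,p_\pi(x)\sum_a\pi^i_\dagger(x,a)\,w(\pi)(x,a). \tag{2}$$
The sum runs over the information sets of $i$, and $k(x)$ is the step of $x$.

### 2.2 Long-Run Regret & Dominance

**Definition 1.** The *long-run regret* of player $i$ along a trajectory $(\pi_t)_{t\ge0}$ is
$$\mathrm{Reg}^i=\limsup_{t\to\infty}\ \max_{\pi^i_\dagger}\ \frac1t\int_0^t\big[u^i(\pi^i_\dagger,\pi^{-i}_{t'})-u^i(\pi_{t'})\big]\,dt'.$$

If the trajectory converges, this is the gain from deviating at its limit. In a two-player zero-sum game, if both regrets are at most $\epsilon'$, then the average payoff is asymptotically within $\epsilon'$ of the value.

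**Definition 2.** A pure strategy is *dominated with margin* $\Gamma>0$ if another strategy earns at least $\Gamma$ more against every opposing policy. Its *long-run frequency* is the lower limit of the time average of the probability that $\pi_t$ assigns to it.

## 3 Dynamic Construction

### 3.1 Variants of IESL

**Definition 3.** A *clock* is a continuous function $f:(0,1]\to(0,\infty)$. The dynamic *$f$-IESL* with rate $\eta>0$ and temperature $\epsilon>0$ is
$$\dot y(x,a)=\eta\,f(p_\pi(x))\,\big(w(\pi)(x,a)-y(x,a)\big),\qquad \pi(x,a)\propto e^{y(x,a)/\epsilon}. \tag{3}$$

IESL is the case $f\equiv1$. We call $f(p)=p$ the **counterfactual clock**. Each score moves toward a bounded target, so solutions exist for all time. Our statements apply to every solution.

All clocks have the same rest points, whose policies are the logit agent quantal response equilibria of [13]. An analysis of rest points therefore cannot distinguish between clocks.

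### 3.2 Main Example

**Definition 4.** For $0<\delta\le1/100$, the zero-sum *guessing game* $G_\delta$ is played as follows.

1. The hider secretly chooses a key $j\in\{0,1\}$.
2. Chance tosses a hidden coin $b$, with $\Pr(b=1)=\delta$.
3. The guesser sees the message $m=b\oplus j$ and guesses $b$.

The hider pays the guesser $1-\delta$ for a correct guess of 0, pays $1+\delta$ for a correct guess of 1, and pays nothing otherwise.

Whatever the hider does, "always 0" earns $(1-\delta)^2$ and "always 1" earns $\delta(1+\delta)$. Thus "always 1" is dominated with margin $1-3\delta$. A uniform key makes the message useless, so the value is $(1-\delta)^2$.

Rescale time so that $\eta=1$. Let $y_m$ be the score of guess 0 minus that of guess 1 after message $m$. Let $z$ be the score of key 0 minus that of key 1. Put
$$Y_m=\frac{y_m}{\epsilon},\qquad Z=\frac z\epsilon,\qquad r_m=\frac{1}{1+e^{-Y_m}},\qquad \kappa=\log\frac{1-\delta}{\delta}.$$
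Here $r_m$ is the probability of guessing 0 after $m$. The posterior log-odds of $b=0$ are $\kappa+Z$ after message 0 and $\kappa-Z$ after message 1. Against key $j$, the guesser earns $(1-\delta)^2r_j+\delta(1+\delta)(1-r_{1-j})$. Hence IESL gives
$$
\begin{aligned}
\dot y_0&=\tanh\tfrac{\kappa+Z}{2}-\delta-y_0,\\
\dot y_1&=\tanh\tfrac{\kappa-Z}{2}-\delta-y_1,\\
\dot z&=-\beta(r_0-r_1)-z,
\end{aligned} \tag{4}
$$
where $\beta=1-\delta+2\delta^2\in[0.99,1]$.

Set $s=(y_0+y_1)/2$, $d=(y_0-y_1)/2$, $R=r_0+r_1$ and $\Delta=r_0-r_1$. Then
$$\dot s=\phi(Z)-\delta-s,\qquad \dot d=\chi(Z)-d,\qquad \dot z=-\beta\Delta-z, \tag{5}$$
where
$$\phi(Z)=\frac{\sinh\kappa}{\cosh\kappa+\cosh Z},\qquad \chi(Z)=\frac{\sinh Z}{\cosh\kappa+\cosh Z}.$$

### 3.3 Underlying Mechanism

Suppose the hider alternates quickly between the two keys. At each instant the guesser's posterior is correct and nearly certain. A given message indicates $b=0$ half of the time and $b=1$ for the other half.

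The message is rarely sent while it indicates $b=1$, but IESL gives both periods equal weight. The scores therefore treat the coin as fair and favor the guess with the slightly larger prize. This reflects the known fact that averaging beliefs does not commute with Bayesian updating (see [5]).

The main task is to show that self-play creates this alternation and sustains it despite the decay. Informally, the guesser tries guess 0 for a very short time, the hider switches keys, and the guesser retreats. Each switch supplies enough energy to offset the decay.

## 4 Long-Run Analysis

### 4.1 Regret Bound for the Counterfactual Clock

We first record when (1) holds without any convergence assumption.

**Theorem 1.** *If $f$ is proportional to $p$, then in every game and at every temperature, every solution of (3) satisfies $\mathrm{Reg}^i\le\epsilon'$ for all players $i$. The same holds for any clock if no $p_\pi(x)$ depends on $\pi$, as in normal-form games.*

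Appendix A.1 proves this by combining the CFR decomposition [17] with the usual continuous-time regret argument (see [9]). Applied to a constant solution, the theorem also gives the rest-point bound of [12] without concavity.

### 4.2 Lock-In of the IESL Dynamic

We now study (5). Define the energy
$$E=\Lambda(Z)+\beta\big(P(Y_0)+P(Y_1)\big),$$
where $\Lambda(Z)=\log(2\cosh\kappa+2\cosh Z)$ and $P(Y)=\log(1+e^Y)$. The first lemma shows that $s$ approaches $-\delta$ while the energy is still large.

**Lemma 1.** *Fix $t_0>0$ and a compact set of initial points with $z(0)\ne0$. As $\epsilon\to0$, uniformly on this set,*
$$s(t_0)\to-\delta+(s(0)+\delta)e^{-t_0}\qquad\text{and}\qquad E(t_0)\to\infty.$$

The second lemma shows that the guesser never recovers from such a state.

**Lemma 2.** *There are $C,\epsilon_1>0$, depending only on $\delta$, with the following property. Suppose that $\epsilon\le\epsilon_1$ and that at some time $|d|\le2$, $|s+\delta|\le\delta/8$ and $E>8\kappa$. Then $s<-\delta/2$ at all later times, and*
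$$\limsup_{t\to\infty}\int_t^{t+1}R\,dt'\le C\epsilon. \tag{6}$$

The lemmas are proved in Appendices A.2 and A.3. Together they answer our question.

**Theorem 2.** *Consider IESL in $G_\delta$.*

*(i) For every $\epsilon>0$ there is exactly one rest point. It is locally exponentially stable, and no player can gain more than $e^{-(1-3\delta)/\epsilon}$ by deviating from it.*

*(ii) Let $K$ be a compact set of initial scores at which the hider's two scores differ. For all sufficiently small $\epsilon$, every solution from $K$ plays "always 1" with long-run frequency at least $1-C\epsilon$. The upper limit of the guesser's average payoff is at most $\delta(1+\delta)+C\epsilon$, and her long-run regret is at least $1-3\delta-C\epsilon$.*

The proof is in Appendix A.4. For $\delta=1/100$, the value is $0.9801$ and the guesser earns at most $0.0101+C\epsilon$. The result is consistent with the local convergence theorem of [12]. The rest point always has an open basin, but the volume of that basin in any bounded set tends to zero with $\epsilon$.

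The oscillation can also be hidden from anyone who watches the play. Let $G_\delta^+$ begin with a public decision by the guesser, who either quits for a payoff of $2\delta$ or plays $G_\delta$. Quitting is dominated with margin $1-4\delta$.

**Corollary 1.** *In $G_\delta^+$, fix initial scores at which the hider's two scores differ. For all sufficiently small $\epsilon$, the IESL policy quits with probability at least $1-e^{-\delta/(2\epsilon)}$ at every sufficiently large time.*

This is also proved in Appendix A.4. A nearly stationary distribution of play is therefore no certificate of approximate equilibrium.

## 5 Robustness Results

### 5.1 Effect of the Clock

The game $G_\delta$ is symmetric in the two keys, and its analysis uses the softmax formula. A third action for the hider makes the failure robust and lets us treat every clock.

**Theorem 3.** *Let $f$ be a clock that is not proportional to $p$. There is $\Gamma>0$ such that, for every $\nu>0$, there exist a two-player zero-sum game with three information sets, a nonempty open set $U$ of initial scores, and $\epsilon_0>0$ with these properties.*

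*(i) One player has a strategy that is dominated with margin $\Gamma$.*

*(ii) For every $\epsilon\le\epsilon_0$, every solution of (3) from $U$ plays that strategy with long-run frequency at least $1-\nu$. That player's long-run regret is at least $\Gamma-\nu$.*

*(iii) The bounds in (ii) persist under all sufficiently small payoff perturbations, all measurable temperature schedules with values in $(0,\epsilon_0]$, and Euler discretization with a sufficiently small step. The permitted perturbation and step sizes do not depend on the temperature.*

The construction and proof are in Appendix A.5. We obtain the following characterization.

**Theorem 4.** *For a clock $f$, the following are equivalent.*

*(a) $f(p)=f(1)\,p$ for all $p$.*

*(b) In every game and at every temperature, every solution of (3) has $\mathrm{Reg}^i\le\epsilon'$ for all $i$.*

*(c) In every two-player zero-sum game and from every initial score, $\limsup_{\epsilon\to0}\mathrm{Reg}^i\le0$ for both players.*

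Indeed, (a) implies (b) by **Theorem 1**, (b) implies (c) by (1), and (c) implies (a) by **Theorem 3**. For example, adding any positive constant to the counterfactual clock destroys its guarantee. So does raising it to any power other than one.

### 5.2 Effect of Initialization & Decay

**Theorem 2** excludes zero initial scores. This choice is not safe in general, and removing the decay does not help.

**Corollary 2.** *For every $\nu>0$ there is a two-player zero-sum game in which one player has payoffs in $[0,1]$ and can guarantee $1-\nu$, with the following property. Starting from $y=0$, the upper limit of her average payoff is at most $\nu$, both*

- *under IESL at every sufficiently small temperature, and*
- *under the replicator dynamic $\dot y=w(\pi)$, with softmax choice at any fixed temperature.*

The proof is in Appendix A.6. The second dynamic is continuous-time multiplicative weights applied to ordinary action values. Its regret in zero-sum self-play can therefore grow linearly, at nearly the largest possible rate.

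## 6 Conclusion

### 6.1 Overview

Oscillation of IESL can cost almost the whole payoff range, even when the game is zero-sum and the rest point is unique, stable and very accurate. The cause is that the scores average posteriors without regard to how often they arise. The counterfactual clock keeps every rest point and extends the deviation bound to all trajectories. Up to a constant factor, it is the only clock that does so.

### 6.2 Limitation & Future Work

Our temperature thresholds are not explicit, and we report no experiments. In particular, we do not claim that this mechanism explains the Leduc oscillation in [12]. **Theorem 1** controls averages and does not assert convergence of the instantaneous policy. **Theorem 4** concerns speeds given by one function of the current counterfactual reach, so it does not cover methods such as [11]. A natural next step is to characterize the information structures in which the original IESL keeps its bound in self-play.

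## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix $(x,a)$. Write $p=p_\pi(x)$ and $F=-\epsilon\log\pi(x,a)\ge0$. The softmax formula gives
$$y(x,a)-\sum_{a'}\pi(x,a')y(x,a')=\epsilon\log\pi(x,a)-\epsilon\sum_{a'}\pi(x,a')\log\pi(x,a')\le\epsilon\log|A|.$$
Since local advantages have mean zero under $\pi$,
$$\dot F=\sum_{a'}\pi(x,a')\dot y(x,a')-\dot y(x,a)\le\eta f(p)\big(\epsilon\log|A|-w(\pi)(x,a)\big).$$
Under either hypothesis, $p/(\eta f(p))$ is a constant $C_x$ in time. Therefore
$$\int_0^t p\,w(\pi)(x,a)\,dt'\le\epsilon\log|A|\int_0^t p\,dt'+C_xF(0).$$
Multiply by $\gamma^{k(x)}q_{\pi^i_\dagger}(x)\pi^i_\dagger(x,a)$, sum over $(x,a)$, and use (2). For each $k$ we have $\sum_{k(x)=k}q_{\pi^i_\dagger}(x)p_\pi(x)\le1$, because the terms are probabilities of disjoint events. The cumulative regret is thus at most $t\epsilon'$ plus a constant independent of $t$ and $\pi^i_\dagger$. ∎

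### A.2 Proof of Lemma 1

Take any sequence $\epsilon_n\to0$ and initial points in the compact set. The solutions are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly on $[0,t_0]$ to a Lipschitz path $(s,d,z)$ with $z(0)\neq0$. It suffices to prove both claims along this subsequence.

On the open set of times where $z\ne0$, the limit satisfies
$$\dot s=-\delta-s,\qquad \dot d=\operatorname{sgn}z-d. \tag{7}$$
On the open set where $|d|\ne|s|$, it satisfies
$$\dot z=-\beta I\operatorname{sgn}d-z,\qquad I=\mathbf 1\{|d|>|s|\}. \tag{8}$$

Put $\mathcal E=|z|+\beta(|d|-|s|)_+$, and consider an initial time interval on which $\mathcal E>0$.

- If $z=0$, then $|d|>|s|$, so $\dot z\ne0$ by (8).
- If $|d|=|s|$, then $z\ne0$ and some $y_m$ vanishes. Each vanishing $y_m$ has derivative $\pm1-\delta\ne0$ by (7).

Both kinds of times are isolated. So (7) and (8) hold almost everywhere on the interval, and they give
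$$s(t)=-\delta+(s(0)+\delta)e^{-t},\qquad \dot{\mathcal E}=-\mathcal E+\beta\delta I\operatorname{sgn}s\quad\text{a.e.}$$

Suppose that $\mathcal E$ has a first zero $t_*\le t_0$. If $s(t_*)\ge0$, then $s>0$ before $t_*$. Hence $\dot{\mathcal E}\ge-\mathcal E$, which contradicts $\mathcal E(t_*)=0$.

If $s(t_*)<0$, then $|s|$ is bounded away from zero near $t_*$. By continuity, $d$ has one sign $\varsigma\in\{-1,1\}$ at all times near $t_*$ at which $I=1$. Just before $t_*$ we then have
$$\frac{d}{dt}(\mathcal E-\delta\varsigma z)=-(\mathcal E-\delta\varsigma z)\quad\text{a.e.}$$
This quantity is at least $(1-\delta)\mathcal E>0$ before $t_*$ and vanishes at $t_*$, which is again impossible.

Thus $\mathcal E>0$ on $[0,t_0]$, and the formula for $s(t_0)$ holds. At $t_0$ the limit has either $z\ne0$ or $\max_m y_m>0$. Since $\epsilon E\ge|z|+\beta\sum_m(y_m)_+$, we get $E(t_0)\to\infty$. ∎

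### A.3 Proof of Lemma 2

Throughout, $\epsilon$ is small in terms of $\delta$, and implied constants depend only on $\delta$.

**Step 0: elementary estimates.** We have $\Lambda'=\chi$ and $P'(Y_m)=r_m$. Define
$$\Psi(Z)=\int_0^Z\phi=\log\frac{\cosh((\kappa+Z)/2)}{\cosh((\kappa-Z)/2)}.$$
Both $\chi$ and $\Psi$ have the sign of $Z$. Also $\kappa\ge\log99$, $\Psi(\infty)=\kappa$, and
$$0<\phi<1,\qquad|\chi|<1,\qquad|\Psi|<\kappa,\qquad |Z|\le\Lambda\le\max(|Z|,\kappa)+\log4.$$
The bounds $\phi\le e^{\kappa-|Z|}$ and $|\chi|\ge\tanh((|Z|-\kappa)/2)$ show that
$$|Z|\ge3\kappa\quad\Longrightarrow\quad\phi\le\delta/98,\qquad|\chi|\ge0.99,\qquad|\Psi|\ge0.99\kappa. \tag{9}$$
When we differentiate $E$ along (5), the terms in $\chi\Delta$ cancel:
$$\dot E=\frac\beta\epsilon(\phi-\delta)R-Z\chi-\beta\sum_m r_mY_m. \tag{10}$$

Let $t_0$ be the time in the hypothesis. By (5), the bounds $|d|\le2$ and $s\ge-9\delta/8$ hold for all $t\ge t_0$. Let $t_1\le\infty$ be the first later time at which $s=-\delta/2$. On $[t_0,t_1]$ we have
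$$d\Delta\ge0,\qquad d\Delta\ge\tfrac38\delta\,\big(R-2e^{-\delta/(8\epsilon)}\big). \tag{11}$$
The first inequality holds because $d$ and $\Delta$ have the same sign. For the second, if $|d|<3\delta/8$, then both $y_m<-\delta/8$ and the right side is negative. Otherwise use $|\Delta|=R-2\min_m r_m$ and $\min_m y_m\le-\delta/2$.

**Step 1: $E>5\kappa$ on $[t_0,t_1]$.** Define
$$B(Z)=\frac{\Psi(Z)}{2\delta}-4Z,\qquad W=E+d\,B(Z).$$
Suppose $E\le8\kappa$. Then $|Z|\le8\kappa$ and $Y_m\le8\kappa/\beta$, so $|d|=\max_m y_m-s\le2\delta$. The two terms of $B$ have opposite signs, and hence
$$|W-E|\le\max(\kappa,64\delta\kappa)=\kappa. \tag{12}$$

We claim that $\dot W>0$ whenever $E\le8\kappa$ and $W=6\kappa$. By (5) and (10),
$$\dot W=\frac\beta\epsilon\Big[\phi\Big(R-\frac{d\Delta}{2\delta}\Big)+4d\Delta-\delta R\Big]+S,$$
where
$$S=(\chi-d)\frac{\Psi}{2\delta}-5Z\chi+8dZ-\frac{dZ\phi}{2\delta}-\beta\sum_m r_mY_m.$$
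Since $d\Delta\le2\delta R$, (11) shows that the square bracket is at least $\delta R/2-3\delta e^{-\delta/(8\epsilon)}$. Moreover, $S$ is bounded below independently of $\epsilon$. This proves the claim when $R\ge\sqrt\epsilon$.

If $R<\sqrt\epsilon$, then both $Y_m$ are negative and $\sum_mP(Y_m)\le2\sqrt\epsilon$. By (12), $5\kappa\le E\le7\kappa$, so $3\kappa\le|Z|\le7\kappa$. Now (9) and $|d|\le2\delta\le0.02$ give
$$S\ge0.97\cdot0.99\cdot50\kappa-(5+0.16+1)\cdot7\kappa>4\kappa.$$
The other term of $\dot W$ is at least $-3\delta e^{-\delta/(8\epsilon)}/\epsilon$, which tends to zero. The claim follows.

Suppose that $E$ reaches $5\kappa$, and consider the interval since it last equaled $8\kappa$. By (12), $W$ falls on this interval from at least $7\kappa$ to at most $6\kappa$. When it first equals $6\kappa$, we have $\dot W\le0$. This contradicts the claim.

**Step 2: $t_1=\infty$.** Put $J=(4\epsilon/\delta)\,d\,\Psi(Z)$. Since $Z\phi(Z)$ is bounded,
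$$J=O(\epsilon),\qquad \dot J=-\frac{4\beta}{\delta}\,\phi\,d\Delta+O(\epsilon). \tag{13}$$
On $[t_0,t_1]$ we claim that
$$\phi\cdot\Big(1-\frac{4\beta}{\delta}d\Delta\Big)\le\frac{\delta}{98}.$$
For $|Z|\ge3\kappa$, this follows from (9). For $|Z|<3\kappa$, Step 1 gives $\sum_mP(Y_m)>2\kappa-\log4>7$. Since $r_m=1-e^{-P(Y_m)}$, we get $R>0.96$. Then (11) makes the left side negative.

Consequently,
$$\frac{d}{dt}(s+J)\le-\frac{97}{98}\delta-(s+J)+O(\epsilon).$$
At $t_0$ we have $s+J\le-7\delta/8+O(\epsilon)$. Hence $s+J\le-3\delta/4$ on $[t_0,t_1]$. It follows that $s\le-3\delta/4+O(\epsilon)<-\delta/2$ there, so $t_1=\infty$.

**Step 3: guess 0 is rare.** Put $L=\epsilon E+J$, so that $L\ge-O(\epsilon)$. By (11), $\phi\,(R-4d\Delta/\delta)\le O(\epsilon)$. Convexity gives $Z\chi\ge\Lambda(Z)-\Lambda(0)$ and $r_mY_m\ge P(Y_m)-P(0)$. Inserting these bounds in (10) and (13) yields
$$\dot L\le-L-\beta\delta R+O(\epsilon).$$
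Therefore
$$\beta\delta\int_{t_0}^te^{-(t-t')}R\,dt'\le e^{-(t-t_0)}L(t_0)+O(\epsilon).$$
Restricting the integral to $[t-1,t]$ proves (6). ∎

### A.4 Proofs of Theorem 2 & Corollary 1

*Theorem 2(i).* At a rest point, $d=\chi(Z)$ has the sign of $z$, while $z=-\beta\Delta$ has the sign of $-d$. Hence $d=z=0$ and $s=\phi(0)-\delta=1-3\delta$.

The Jacobian of (5) at this point is block diagonal. The $s$-block is $-1$. The $(d,z)$-block has diagonal entries $-1$ and off-diagonal entries of opposite signs. All eigenvalues therefore have real part $-1$. The sum of the scores at each information set relaxes at rate one toward a smooth function of the differences. So uniqueness and stability also hold in the full score space.

At the rest point the hider is indifferent, and the guesser can gain $(1-3\delta)(1-r_0)\le e^{-(1-3\delta)/\epsilon}$.

*Theorem 2(ii).* Choose $t_0$ such that $e^{-t_0}|s(0)+\delta|\le\delta/16$ and $e^{-t_0}|d(0)|\le1$ on $K$. Then $|d(t_0)|\le2$. For small $\epsilon$, **Lemma 1** supplies the other hypotheses of **Lemma 2**, so (6) holds. The probability of "always 1" is $(1-r_0)(1-r_1)\ge1-R$, and the guesser's payoff is at most $\delta(1+\delta)+R$. Averaging and comparing with "always 0" gives the three bounds. ∎

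*Corollary 1.* Local advantages are conditional on reaching the information set, so the scores inside $G_\delta$ still obey (4). Let $y_+$ be the score of playing minus that of quitting. Then
$$\dot y_+\le\delta(1+\delta)+R-2\delta-y_+.$$
By (6), $\limsup_t y_+\le-\delta(1-\delta)+O(\epsilon)<-\delta/2$. The probability of playing is at most $e^{y_+/\epsilon}$. ∎

### A.5 Proof of Theorem 3

We compute a return map for greedy play and then pass to approximate solutions. Both techniques are standard in the study of learning dynamics (see [4][1]).

**Step 1: the game.** Rescale $f$ and time so that $f(1)=\eta=1$. By continuity, $f(p)/p$ takes different values at two points $p',p''\in(0,1)$. At any point below $\min(1-p',1-p'')$, it differs from at least one of these values. We can therefore choose $p_0,p_1>0$ with
$$p_0+p_1\le1,\qquad f_0/p_0<f_1/p_1,\qquad\text{where } f_b=f(p_b).$$

The game has two further parameters, $c>1$ and $\xi>0$, which are fixed below.

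1. The hider secretly chooses key 0, key 1, or an action $*$. The action $*$ draws a uniform key and earns him a payment $\xi$ from the guesser.
2. With probability $p_b$ the coin is $b$. With the remaining probability the game ends without a guess.
3. The guesser sees only the sum modulo 2 of the coin and the key. A correct guess of $b$ earns her $v_b$, where $v_0=1/f_0$ and $v_1=c/f_1$. A wrong guess earns nothing.

Put
$$\Gamma=p_0v_0-p_1v_1,\qquad \bar f=f\Big(\frac{p_0+p_1}{2}\Big),\qquad g=\frac{\bar f\,\Gamma}{p_0+p_1}.$$
As $c\downarrow1$, both $\Gamma$ and $g$ have positive limits. For $c$ near 1, "always 1" is thus dominated by "always 0" with margin $\Gamma$.

Define $y_m,r_m,R$ as before. Let $z$ now be half the score of key 0 minus half that of key 1. Let $\zeta$ be the score of $*$ minus the mean score of the two keys. With $\bar\beta=(p_0v_0+p_1v_1)/2$, we have
$$\dot z=-\bar\beta(r_0-r_1)-z,\qquad\dot\zeta=\xi-\zeta. \tag{14}$$
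When $\zeta>0$, the top-scoring action is key 0 for $z>\zeta$, is $*$ for $|z|<\zeta$, and is key 1 for $z<-\zeta$. Against a pure action of the hider,
$$\dot y_m=\begin{cases}1-f_0y_m&\text{under key }m,\\ g-\bar f y_m&\text{under }*,\\ -c-f_1y_m&\text{under key }1-m.\end{cases} \tag{15}$$

**Step 2: greedy play.** Define
$$\tau(\alpha)=\frac{\log(1+f_0\alpha)}{f_0},\qquad \Phi(\alpha)=\frac{c}{f_1}\big(1-e^{-f_1\tau(\alpha)}\big).$$
The function $\Phi/c$ does not depend on $c$. It is increasing, bounded and strictly concave, with value 0 and slope 1 at the origin. So $\Phi$ has a unique positive fixed point $\alpha_*$, and $\alpha_*\to0$ as $c\downarrow1$. Fix $c$ so close to 1 that $\Gamma>0$ and
$$(3+g)\,e^{-\tau(2\alpha_*)}>3c. \tag{16}$$
Fix $\bar\omega>\max\{3,\ 2(c-1+2g)/(c-1)\}$, and set
$$\mathcal Q=[\alpha_*/2,2\alpha_*]\times[3,\bar\omega]\times[1/2,2],\qquad \tau_-=\tfrac12\tau(\alpha_*/2),\qquad\tau_+=2\tau(2\alpha_*).$$
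Let $\Sigma_0$ consist of the points
$$(y_0,y_1,z,\zeta)=(0,-\alpha,\xi\omega,\xi\lambda),\qquad(\alpha,\omega,\lambda)\in\mathcal Q.$$
Let $\Sigma_1$ be its image under the symmetry that swaps $y_0,y_1$ and negates $z$.

Start in $\Sigma_0$ and let both players use their top-scoring actions. The following estimates hold uniformly on $\mathcal Q$ as $\xi\to0$.

*The short phase.* The hider starts with key 0, so $y_0$ becomes positive and $(r_0,r_1)=(1,0)$. Then $z$ decreases at speed $\bar\beta+O(\xi)$, and the hider passes from key 0 to $*$ to key 1. The corresponding slopes of $y_0$ are $1$, $g$ and $-c$, up to $O(\xi)$. So $y_0$ returns to zero after time $O(\xi)$, during which $y_1$ and $\zeta/\xi$ change by $O(\xi)$. At that moment $z=-\xi(\omega^\flat+O(\xi))$, where the rise and fall of $y_0$ balance:
$$(\omega-\lambda)+2g\lambda=c(\omega^\flat-\lambda),\qquad\text{so}\qquad\omega^\flat=\frac{\omega+(c-1+2g)\lambda}{c}.$$
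On $\mathcal Q$ we have $(3+g)/c\le\omega^\flat<\bar\omega$.

*The long phase.* Now $r_0=r_1=0$ and the hider uses key 1. By (15), $y_1$ reaches zero after time $\tau(\alpha)+O(\xi)$, when $y_0=-\Phi(\alpha)+O(\xi)$. Meanwhile $z$ decays at rate one. By (16), $|z|>3\xi>\zeta$ throughout, so key 1 does remain on top.

In the coordinates of $\Sigma_1$, the arrival point is
$$\big(\Phi(\alpha),\ \ \omega^\flat e^{-\tau(\alpha)},\ \ 1+(\lambda-1)e^{-\tau(\alpha)}\big)+O(\xi).$$
Without the error term, this map sends $\mathcal Q$ into its interior.

Given $\nu'>0$, fix $\xi$ so small that the arrival point is interior, the total time lies in $(\tau_-,\tau_+)$, and the short phase lasts less than $\nu'\tau_-$.

The orbit meets five ties between top-scoring actions. In order, they are $y_0=0$, $z=\zeta$, $z=-\zeta$, $y_0=0$ and $y_1=0$. At each tie the other player's choices are strict, and the tied score difference has nonzero velocity.

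**Step 3: approximate solutions.** In this game every counterfactual reach is at least $\min(p_0,p_1)$. Hence $w$ and $f(p_\pi)$ are continuous on the closed policy space.

For $0<\theta<1$, call a locally absolutely continuous path $y_t$ with a measurable policy $\pi_t$ a *$\theta$-solution* if, for almost every $t$ and every $(x,a)$,

- the score equation in (3) holds up to an error of at most $\theta$, and
- $\pi_t(x,a)\le\theta$ whenever $y_t(x,a)\le\max_{a'}y_t(x,a')-\theta$.

**Claim.** *For some $\theta>0$, every $\theta$-solution whose score differences start within $\theta$ of $\Sigma_m$ reaches $\Sigma_{1-m}$ at a time $t\in[\tau_-,\tau_+]$ with $\int_0^tR\le\nu'\tau_-$.*

By symmetry take $m=0$. Suppose there are counterexamples with $\theta_n\to0$. Their score differences are uniformly bounded and uniformly Lipschitz on $[0,\tau_+]$. A subsequence converges uniformly to a path that starts in $\Sigma_0$.

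The velocity of a player's score differences depends only on those differences and on the other player's policy. So wherever the other player's top actions are unique along the limit, these differences obey the greedy equations (14) or (15).

At each of the five ties, the other player's choices are strict on a neighborhood of that time. The limit therefore crosses the tie with the nonzero velocity found in Step 2, after which both players' choices are strict. By induction over the ties, the limit agrees with the greedy orbit until slightly after its arrival in $\Sigma_1$.

At arrival, $y_1$ crosses zero with velocity one at an interior point of $\Sigma_1$. For large $n$, the $n$th path therefore meets $\Sigma_1$ at a time that tends to the arrival time. By dominated convergence, the integral of $R$ up to that time tends to the length of the short phase. This contradiction proves the claim.

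**Step 4: conclusion.** Iterating the claim shows that every such $\theta$-solution satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^tR\,dt'\le\nu'. \tag{17}$$
"Always 1" has probability at least $1-R$, and switching to "always 0" gains at least $\Gamma-p_0v_0R$. Choose $\nu'=\nu/(2+2p_0v_0)$. Both bounds in (ii) then hold with slack at least $\nu/2$. Note that $\Gamma$ was fixed before $\nu'$.

Let $U$ be a nonempty bounded open set of scores whose differences lie within $\theta$ of $\Sigma_0$. Put $\epsilon_0=\theta/\log(1/\theta)$. Softmax at any temperature in $(0,\epsilon_0]$, constant or not, meets the second condition on a $\theta$-solution.

A small payoff perturbation changes $w$ and the regret by a uniformly small amount. For a small Euler step, the scores stay bounded. Interpolating them linearly and holding the policy fixed during each step introduces errors of the order of the step. After halving $\epsilon_0$, both conditions on a $\theta$-solution still hold, uniformly in the temperature. This proves (ii) and (iii). ∎

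### A.6 Proof of Corollary 2

Use the game of Appendix A.5 with $f\equiv1$, small $p_1$, and $p_0=1-p_1$. The guesser's payoffs lie in $[-\xi,c]$. She can guarantee $p_0-\xi$, and her current payoff is at most $cp_1+R$.

Choose a nonnegative score $y^*$ whose differences lie in $\Sigma_0$. For a large constant $M$, replace each action $(x,a)$ by
$$N(x,a)=\lceil e^{My^*(x,a)}\rceil$$
copies, which have the same payoffs and which the opponent cannot distinguish. Each player moves at most once, so this creates no new decisions.

Consider $\dot y=w-\iota y$ from $y=0$, where $\iota=1$ gives IESL and $\iota=0$ gives the replicator dynamic. Copies of an action keep equal scores. The induced policy on the original actions is the softmax of $y+\epsilon\log N$ at temperature $\epsilon$.

Let $\mu$ solve $\dot\mu=1-\iota\mu$ with $\mu(0)=M\epsilon$. If $\iota=1$, assume $\epsilon\le1/M$. Then $\mu\ge M\epsilon$ in both cases. Define
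$$\tilde y=\frac{y+\epsilon\log N}{\mu},\qquad \tilde t=\int_0^t\frac{dt'}{\mu(t')}.$$
Direct differentiation gives
$$\frac{d\tilde y}{d\tilde t}=w-\tilde y+\iota\epsilon\log N.$$
The policy is the softmax of $\tilde y$ at temperature $\epsilon/\mu\le1/M$, and $\tilde y(0)$ is within $(\log2)/M$ of $y^*$. Take $M$ large and then, if $\iota=1$, take $\epsilon$ small. In the time $\tilde t$ we obtain a $\theta$-solution to which the claim of Appendix A.5 applies.

If $\iota=1$, then $d\tilde t/dt\to1$, so (17) also holds in the original time.

If $\iota=0$, then $t=M\epsilon(e^{\tilde t}-1)$. The weight $e^{\tilde t}$ varies by a factor of at most $e^{\tau_+}$ during each passage between $\Sigma_0$ and $\Sigma_1$. So the average of $R$ over each passage, in the original time, is at most $e^{\tau_+}\nu'$. Allowing for an unfinished last passage, the upper limit of the average of $R$ is at most $e^{2\tau_+}\nu'$.

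In both cases the upper limit of the average payoff is at most $cp_1+e^{2\tau_+}\nu'$, and $\tau_+$ does not depend on $\nu'$ or $\xi$. Choose $p_1$, $c-1$, $\nu'$ and $\xi$ sufficiently small, in that order. Finally, map the payoffs affinely onto $[0,1]$, which only rescales the scores and the temperature. ∎
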